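\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Counting the Traps of Local Search in the Design Centering Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The design centering problem asks for the largest homothet of a star-shaped
polytope $K\subset\R^n$ inside a given stone. We fix $K$ and ask at how many
$\eps$-separated centers a local search with step $\eps$ can get stuck in the
worst stone. In the plane the answer is either $\Theta(\eps^{-1})$ or
$\Theta(\eps^{-2})$, and a condition on the bitangents of $K$ decides which.

From dimension three on, the exponent need not be an integer. One fixed
polytope in $\R^3$ gives $\eps^{-5/2+o(1)}$, and infinitely many different
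exponents occur there. In $\R^n$ every value $n-a/b$ with integers $1\le a<b$
and $a+b\le n$ is attained, so every rational number in $(0,1)$ is the
fractional part of such an exponent.
\end{abstract}

\section{Introduction}
Cutting the largest gem of a given shape and orientation out of a rough stone
is a classical problem of global optimization \cite{Thach,Nguyen}. With a
\textbf{pattern} $K\subset\R^n$ for the gem and a \textbf{contour} $Q$ for the
stone, it reads
\begin{equation}\label{problem}
    \begin{gathered}
        r(x)=\max\{t\ge0\mid x+tK\subset Q\}\to\max\\
        \mbox{s.t.}\; x\in Q.
    \end{gathered}
\end{equation}
Karpukhin \cite{Karpukhin} admits non-convex star-shaped polytopes as patterns
and shows that the \textbf{radius value} $r$ is still a Lipschitz function. He
solves (\ref{problem}) by an \emph{inverse} method, which estimates the sets
$\{r\ge t\}$ on a grid for a sequence of thresholds $t$. He mentions local
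search as a cheap alternative without a guarantee.

We ask what the passage to star-shaped patterns does to this alternative.
\emph{For a given pattern, how many cells of a grid with step $\eps$ can
contain a point at which local search stops?} There are of order $\eps^{-n}$
cells in a bounded region, and a flat stone makes of order $\eps^{1-n}$ of them
optimal. The pattern is a fixed polytope, so one may expect that counting
degrees of freedom selects one of these two orders. We prove that in the plane
no other order occurs, and determine the order for every pattern. In space the
expectation fails: infinitely many exponents occur, and one of them is exactly
$5/2$.

After a review of earlier work, section~\ref{gen_section} sets up the question
and treats the two extreme orders. Section~\ref{main_section} states the main
results. The longer proofs are collected in the appendix.

\section{Related work}
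The Lipschitz property of the radius value is due to Thach \cite{Thach} for
convex patterns and to Karpukhin \cite[theorem~5]{Karpukhin} for star-shaped
ones. A Lipschitz function on a ball has $O(\eps^{-n})$ topological features of
persistence at least $\eps$ \cite{Persistence}. We know of no earlier bound for
the local maxima in (\ref{problem}) that depends on the shape of a non-convex
pattern. Star-shaped distance functions appear in proximity search
\cite{HarPeled}, where the aim is to approximate them.

For a ball as the pattern, $r$ is the Euclidean distance to the complement of
$Q$. Its local maxima then lie on the medial axis, which has dimension at most
$n-1$ \cite{Erdos}. Medial axes for arbitrary norms are studied in
\cite{Durand}. The Euclidean critical set may contain any compact subset of a
hyperplane, although it is finite for a generic smooth boundary \cite{Arnal}.
The holes of planar parallel sets are related to local maxima in
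\cite{Guillaume}. These works concern convex unit balls. Our bound for convex
patterns agrees with them and serves only as a benchmark. The new phenomena
occur above the exponent $n-1$.

Several ideas in the proofs come from elsewhere. The upper bounds use Shearer's
form \cite{Shearer} of the Loomis--Whitney inequality \cite{LW}. The
three-dimensional example rests on the bound $O(N^{3/2})$ for the number of
homothetic triangles spanned by $N$ points, see \cite{Elekes}. The lower bounds
use that a Lipschitz graph with a large constant can contain a Cantor set of
almost full dimension, a phenomenon quantified for planar self-similar sets in
\cite{Davey}. The base and the number of digits of our Cantor sets are balanced
as in Behrend's construction \cite{Behrend}.

\section{General theory of traps}\label{gen_section}
Let $n\ge2$. As in \cite{Karpukhin}, a contour is a compact connected polytope.
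A pattern is a polytope that is star-shaped about the interior point $0$ and
has no face coplanar with $0$. Equivalently, it is a finite union of convex
polytopes having $0$ in their interiors. Indeed, all of $K$ is visible from a
small cube about $0$, and the convex hulls of this cube with the simplex faces
of $K$ form such a union. Conversely, such a union is visible from a ball about
$0$.

Let $g(y)=\min\{t\ge0\mid y\in tK\}$ be the gauge of $K$. Then
\begin{equation}\label{radius}
    r(x)=\inf_{q\notin Q}g(q-x),
\end{equation}
which also defines $r=0$ outside $Q$. We write $B(x,\rho)$ for a closed ball.
Constants may depend on the pattern but never on the contour or on $\eps$, and
$\eps$ is always sufficiently small.

\subsection{Traps and normal polytopes}
\begin{definition}
A point $x$ is an \textbf{$\eps$-trap} if $r\le r(x)$ on $B(x,\eps)$. We denote
by $T_K(\eps)$ the maximum, over all contours, of the number of $\eps$-traps
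with mutual distances at least $\eps$ in
\[
    \Omega=\{x\mid |x|\le1,\ 1\le r(x)\le2\}.
\]
The \textbf{trap exponent} of the pattern is
\[
    \tau(K)=\limsup_{\eps\to0}\frac{\log T_K(\eps)}{\log(1/\eps)}.
\]
\end{definition}

The restriction to $\Omega$ fixes the scale. Without it a long stone, or one
with many tiny pores, would give large counts for every pattern.

A \textbf{placement} is a pair $z=(x,t)\in\R^{n+1}$. For a vector $p$ and a
convex polytope $P$ put
\[
    h_P(x)=\max_{p\in P}p\cdot x,\qquad
    \hat p(z)=p\cdot x+t,\qquad
    \hat h_P(z)=h_P(x)+t.
\]
We say that $K$ is \textbf{convex at} $v\in\partial K$ with \textbf{normal
polytope} $N$ if $g=h_N$ near $v$ and $p\cdot v=1$ for all $p\in N$. The
vectors of $N$ are the suitably scaled local outer normals at $v$.

To describe the other boundary points we use a \textbf{normal family}. This is
a finite family of convex polytopes such that near each $v\in\partial K$ the
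gauge is the minimum of the functions $h_P$ over some members
$P\subset\{p\mid p\cdot v=1\}$. We assume that every member is used at some
$v$, so no member contains $0$. If $K=\bigcup K_s$ is a union as above, the
faces $\{p\in K_s^\circ\mid p\cdot v=1\}$ of the polar polytopes, for
$v\in K_s\cap\partial K$, form a normal family. By $L$ we denote a Lipschitz
constant of $g$, and hence of $r$, that also bounds the lengths of all vectors
in the polytopes just defined.

\begin{definition}
Two distinct vertices form a \textbf{brace} if $K$ is convex at them with
$(n-1)$-dimensional normal polytopes $N_1,N_2$, the relative interiors of $N_1$
and $N_2$ meet, and $0\in\conv(N_1\cup N_2)$.
\end{definition}

In words, one hyperplane passes through both vertices and meets no other point
of $K$ near them, and the two vertices admit local outer normals of opposite
directions. For example, $e_n+e_1$ and $e_n-e_1$ form a brace in the union of
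the two polytopes $\conv([-\frac14,\frac14]^n\cup\{e_n\pm e_1\})$.

\subsection{Formal study}
The following lemma turns a set of placements into a stone in which all of them
are traps.

\begin{lemma}\label{stone_lemma}
Let $K$ be convex at $v_1,\dots,v_k$ with normal polytopes $N_1,\dots,N_k$, and
suppose that $\Pi=\conv\bigcup N_i$ contains $0$. There is $\eta>0$ with the
following property. Let $Z$ be a finite set of placements within $\eta$ of
$z_0=(0,\frac32)$. Suppose that for all distinct $z,z'\in Z$ and every $i$
\begin{equation}\label{alternative}
    \hat p(z-z')=0\mbox{ for all }p\in N_i\qquad\mbox{or}\qquad
    \hat h_{N_i}(z-z')\ge3L\eps,
\end{equation}
and that the second case holds for at least one $i$. Then
$Q=\bigcup_{(x,t)\in Z}(x+tK)$ is a star-shaped contour, the centers are
$\eps$-separated, and each $(x,t)\in Z$ satisfies
\begin{equation}\label{sharp}
    r(x)=t,\qquad r(x+u)\le t-h_\Pi(u)\quad\mbox{for }|u|\le\eps.
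\end{equation}
In particular, $T_K(\eps)\ge|Z|$.
\end{lemma}
\begin{proof}
For small $\eta$ all the convex pieces $x+tK_s$ have $0$ in their interiors, so
$Q$ is star-shaped. Take $z=(x,t)\in Z$, a vector $|u|\le\eps$, and a number
$s$ with $0<s+h_\Pi(u)\le\eps$. Choose $i$ with $h_{N_i}(u)=h_\Pi(u)$ and put
$y=x+u+(t+s)v_i$. For every $z'=(x',t')\in Z$ the vector $y-x'$ is close to
$\frac32v_i$. Therefore
\[
    g(y-x')-t'=\hat h_{N_i}\bigl(z-z'+(u,s)\bigr).
\]
If $z'=z$, or in the first case of (\ref{alternative}), this equals
$h_\Pi(u)+s>0$. In the second case it is at least $3L\eps-2L\eps>0$. Thus
$y\notin Q$ and $r(x+u)\le t+s$. Since $r(x)\ge t$, we obtain (\ref{sharp}).
Finally, distinct placements satisfy
$3L\eps\le L|x-x'|+|r(x)-r(x')|\le2L|x-x'|$.
\end{proof}

If $0$ is interior to $\Pi$, then (\ref{sharp}) says that $r$ decreases at a
fixed linear rate in every direction. We call such traps \textbf{sharp}. They
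are strict local maxima, and a path between two of them must descend by order
$\eps$.

\begin{theorem}\label{general_theorem}
Every pattern $K\subset\R^n$ has the following properties.
\begin{enumerate}
\item $c\,\eps^{1-n}\le T_K(\eps)\le C\eps^{-n}$.
\item For every contour and threshold $t$, the set
$\{x\in\Omega\mid|r(x)-t|\le\eps\}$ is covered by $O(\eps^{1-n})$ balls of
radius $\eps$.
\item If $K$ is convex, then $T_K(\eps)=\Theta(\eps^{1-n})$.
\item If $K$ has a brace, then $T_K(\eps)=\Theta(\eps^{-n})$.
\end{enumerate}
\end{theorem}

See appendix section~\ref{general_proof} for the proof. By the second
statement, the level set that the inverse method has to locate at one threshold
obeys the same bound for all patterns. Any excess of traps must therefore be
spread over many values of the radius.

\section{Trap exponents of design centering}\label{main_section}
\subsection{Planar patterns}
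In the plane a brace is the only possible source of an excess.

\begin{theorem}\label{plane_theorem}
A pattern $K\subset\R^2$ has $T_K(\eps)=\Theta(\eps^{-2})$ if it has a brace,
and $T_K(\eps)=\Theta(\eps^{-1})$ otherwise.
\end{theorem}

No general position is assumed. Two adjacent tips of the regular five-pointed
star form a brace. A pattern with axis-parallel edges has none, because two of
its normal segments with a common relative interior point lie in the same
quadrant. The proof is in appendix section~\ref{plane_proof}.

\subsection{Patterns in three and more dimensions}
\begin{theorem}\label{rational_theorem}
Let $1\le a<b$ be integers with $a+b\le n$. There is a pattern $K\subset\R^n$
such that
\[
    e^{-C\sqrt{\log(1/\eps)}}\;\eps^{-(n-a/b)}\le T_K(\eps)
    \le C\eps^{-(n-a/b)}.
\]
In particular, $\tau(K)=n-a/b$. The lower bound holds for sharp traps in
star-shaped contours.
\end{theorem}

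Here is an informal picture for $n=3$, $a=1$, $b=2$. The relevant part of the
pattern is a stool with three legs. Each leg ends in an edge, and the three
edges lie in a horizontal plane and point to a common center. The stool is
trapped when each edge lies in a groove of the stone and its outer end rests
against a stop. At a given height a groove has boundedly many usable stops,
since an edge resting against one would collide with the next. This leaves
$O(\eps^{-1})$ positions for each end, and thus $O(\eps^{-3/2})$ homothetic
triangles of ends. There are $O(\eps^{-1})$ heights, which gives $\eps^{-5/2}$.
For the lower bound, nearly extremal families of triangles at all heights must
fit into a single stone.

Tilting the edges slightly lowers the exponent, but only a little.

\begin{theorem}\label{infinite_theorem}
For $a,b,n$ as in theorem~\ref{rational_theorem}, there are patterns in $\R^n$
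whose trap exponents are smaller than $n-a/b$ and arbitrarily close to it.
Hence infinitely many trap exponents occur in every dimension $n\ge3$.
\end{theorem}

These theorems are proved in appendix sections~\ref{rational_proof}
and~\ref{infinite_proof}. Table~\ref{exponents} lists the values that we
determine exactly.

\begin{table}[h]
    \centering
    \begin{tabular}{cll}
        \hline
        $n$ & \textbf{Exact exponents} & \textbf{Other exponents}\\
        \hline
        2 & $1,\ 2$ & none\\
        3 & $2,\ 5/2,\ 3$ & infinitely many\\
        4 & $3,\ 7/2,\ 11/3,\ 4$ & infinitely many\\
        5 & $4,\ 13/3,\ 9/2,\ 14/3,\ 19/4,\ 5$ & infinitely many\\
        \hline
    \end{tabular}
    \caption{Trap exponents in low dimensions}
    \label{exponents}
\end{table}

\section{Conclusions and future work}
All star-shaped patterns have Lipschitz radius values and obey the same bound
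on level sets, yet they differ widely in how often local search can stop. We
have classified the planar patterns and shown that fractional exponents appear
already in the dimension of diamond cutting.

We have not determined the whole set of exponents in $\R^3$. In particular, we
do not know whether it meets the interval $(5/2,3)$ or contains an irrational
number. It also remains open whether a subpolynomial loss in
theorem~\ref{rational_theorem} is necessary.

\appendix
\section{Proofs}
\subsection{Supporting theory}
Fix a normal family $\mathcal P$ of $K$. A function $\phi$ has \textbf{type}
$P$ if
\begin{equation}\label{type}
    \phi(x)-\phi(x')\le h_P(x'-x)\quad\mbox{for all }x,x'.
\end{equation}
On a convex domain this means that $\phi$ is Lipschitz and $-\nabla\phi\in P$
almost everywhere. If $p\cdot v=\lambda$ for all $p\in P$, then (\ref{type})
gives
\begin{equation}\label{shift}
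    \phi(x+sv)=\phi(x)-s\lambda.
\end{equation}

\begin{lemma}\label{local_lemma}
There is $\rho>0$ such that, for every contour and every $x_0\in\Omega$, the
function $r$ equals on $B(x_0,2\rho)$ the minimum of $O(1)$ functions
$\phi_j\colon\R^n\to\R$ of types $P_j\in\mathcal P$.
\end{lemma}
\begin{proof}
Let $S=\{\frac12\le g\le3\}$. For small $\rho$ and $x\in B(x_0,2\rho)$, the
infimum in (\ref{radius}) is attained in the part of
$\overline{\R^n\setminus Q}$ that lies in $x_0+S$. By homogeneity and
compactness we may assume that on every ball of radius $3\rho$ centered in $S$
the gauge is a minimum of functions $h_P$ with $P\in\mathcal P$. Write the
above part as a union of $O(1)$ nonempty compact sets $E$ of diameter at most
$\rho$. Each $E$, with each $P$ belonging to its ball, gives a function
$\min_{q\in E}h_P(q-x)$ of type $P$. Their minimum is $r$ on $B(x_0,2\rho)$.
\end{proof}

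The next lemma records which normals actually take part in stopping the
pattern.

\begin{lemma}\label{class_lemma}
There is $\theta>0$ such that the $\eps$-traps in $\Omega$ split into $O(1)$
\textbf{classes} of the following kind. A class has a \textbf{list} of $O(1)$
functions $\phi_j$ of types $P_j\in\mathcal P$, with nonempty faces
$P_j'\subset P_j$, such that
\begin{equation}\label{balance}
    0\in\conv\bigcup_jP_j'.
\end{equation}
For every $x$ in the class and every $j$ we have
$0\le\phi_j(x)-r(x)\le L\eps$, and the mean $\bar p_j(x)$ of $-\nabla\phi_j$
over $B(x,\eps)$ satisfies
\begin{equation}\label{mean}
    \bar p_j(x)\in\theta p+(1-\theta)P_j\quad\mbox{for all }p\in P_j'.
\end{equation}
\end{lemma}
\begin{proof}
Cover $\Omega$ by $O(1)$ balls $B(x_0,\rho)$ with $x_0\in\Omega$. In each of
them apply lemma~\ref{local_lemma} and group the traps by the set
$J=\{j\mid\phi_j(x)\le r(x)+L\eps\}$. The functions with $j\notin J$ exceed
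$r(x)$ throughout $B(x,\eps)$. So the functions
\[
    \psi_j(u)=\frac{\phi_j(x+\eps u)-r(x)}{\eps},\qquad |u|\le1,\quad j\in J,
\]
have types $P_j$ and satisfy $0\le\psi_j(0)\le L$ and $\min_j\psi_j\le0$
everywhere. The set $\Psi$ of all tuples with these properties is compact in
the uniform norm. It depends only on $(P_j)_{j\in J}$, for which there are
finitely many possibilities.

For $\psi\in\Psi$, let $\bar p_j\in P_j$ be the mean of $-\nabla\psi_j$, and
let $P_j'$ be the face of $P_j$ that has $\bar p_j$ in its relative interior.
Then $-\nabla\psi_j\in P_j'$ almost everywhere. If (\ref{balance}) failed, some
unit vector $u$ would satisfy $p\cdot u<0$ on all the $P_j'$. This would give
$\psi_j(u)>\psi_j(0)\ge0$ for all $j$, which is impossible.

Choose $\theta>0$ so that $\bar p_j\in2\theta p+(1-2\theta)P_j'$ for all $j$
and all $p\in P_j'$. Since $P_j$ is a polytope, $\frac12(\bar p_j+P_j)$ is a
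neighbourhood of $\bar p_j$ in $P_j$, and it lies in $\theta p+(1-\theta)P_j$.
The means depend continuously on $\psi$ by the divergence theorem. Hence
(\ref{mean}) holds, with the same faces, on a neighbourhood of $\psi$ in
$\Psi$. A finite subcover defines the classes, and we take the least $\theta$.
\end{proof}

\begin{lemma}\label{tube_lemma}
Fix $w\ne0$ and $c,C>0$. Let $f\colon\R^n\to\R$ be $C$-Lipschitz with
$\partial_wf\ge0$. Let $Y$ be a set of points $y$ such that $|f(y)|\le C\eps$
and the mean of $\partial_wf$ over $B(y,\eps)$ is at least $c$. Then the points
of $Y$ within $C\eps$ of any line parallel to $w$ are covered by $O(1)$ balls
of radius $\eps$.
\end{lemma}
\begin{proof}
The balls $B(y,\eps)$ lie in the part of a tube of radius $(C+1)\eps$ where
$|f|\le2C\eps$. By monotonicity, $\partial_wf$ has integral $O(\eps)$ over the
intersection of this part with each line parallel to $w$. Its total integral is
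therefore $O(\eps^n)$. Each ball contributes at least a constant times
$\eps^n$, so only $O(1)$ of the balls can be disjoint.
\end{proof}

Call two entries $i,j$ of a list \textbf{linked} if there are faces
$G_i\supset P_i'$ of $P_i$ and $G_j\supset P_j'$ of $P_j$ whose relative
interiors meet. In particular, $P_i$ and $P_j$ then intersect. From now on we
consider only an $\eps$-separated set of traps in each class.

\begin{lemma}\label{link_lemma}
If two entries of a list are not linked, then the class has $O(\eps^{1-n})$
traps.
\end{lemma}
\begin{proof}
We first find $w$ such that $(p_j-p_i)\cdot w\ge0$ on $P_i\times P_j$, with
strict inequality somewhere on $P_i'\times P_j'$. If the polytopes are
disjoint, we separate them strictly. Otherwise, choose $w$ whose maximizers on
$P_i-P_j$ form the face having $0$ in its relative interior. This face is
$G_i-G_j$, where $G_i$ is the face of maximizers in $P_i$ and $G_j$ is the face
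of minimizers in $P_j$. The relative interiors of $G_i$ and $G_j$ meet. Since
the entries are not linked, $P_i'\not\subset G_i$ or $P_j'\not\subset G_j$, as
required.

By (\ref{mean}), lemma~\ref{tube_lemma} applies to $f=\phi_i-\phi_j$ and the
traps of the class. The unit ball is covered by $O(\eps^{1-n})$ tubes of radius
$\eps$ parallel to $w$.
\end{proof}

\subsection{Proof of theorem~\ref{general_theorem}}\label{general_proof}
\begin{proof}
1. The upper bound is a packing bound. For the lower bound, enclose $\frac32K$
in a wide box of the same height. All points of the horizontal unit disc about
$0$ are then global maxima.

2. By lemma~\ref{local_lemma} it suffices to cover the sets
$\{|\phi_j-t|\le\eps\}$ in the unit ball. Take $v$ with $p\cdot v=1$ on $P_j$.
By (\ref{shift}), lemma~\ref{tube_lemma} applies to $f=\phi_j-t$ and $w=-v$.

3. Use the proper faces of $K^\circ$ as the normal family. Two faces whose
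relative interiors meet are equal. If all entries of a list were linked, every
$P_j'$ would lie in $P_1$, and (\ref{balance}) would give $0\in P_1$. So
lemma~\ref{link_lemma} applies to every class.

4. Let $v_1,v_2$ be a brace, and let $p_0$ lie in the relative interiors of
$N_1$ and $N_2$. The common kernel of the forms $\hat p$, $p\in N_i$, is
spanned by $\xi_i=(-v_i,1)$. Choose a lattice $\Gamma$ of rank $n$ in
$\ker\hat p_0$ with a basis containing $\xi_1$ and $\xi_2$. The function
$\hat h_{N_i}$ is positively homogeneous, invariant along $\xi_i$, and positive
on $\ker\hat p_0\setminus\R\xi_i$. Hence it has a positive lower bound on
$\Gamma\setminus\R\xi_i$. For a large constant $C$, lemma~\ref{stone_lemma}
applies to $(z_0+C\eps\Gamma)\cap B(z_0,\eta)$, which has $\Theta(\eps^{-n})$
points.
\end{proof}

\subsection{Proof of theorem~\ref{plane_theorem}}\label{plane_proof}
\begin{proof}
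Suppose that $K$ has no brace. By theorem~\ref{general_theorem} and
lemma~\ref{link_lemma}, it suffices to show that a class with pairwise linked
entries has $O(1/\eps)$ traps. We use the normal family that consists of the
scaled edge normals, as single points, and the normal segments of the convex
vertices. It also describes the reflex vertices, where $g$ is the minimum of
two linear forms.

Write $i\to j$ if $P_i'$ is a single point and lies in $P_j$. Two linked
entries either are joined by an arrow or \emph{cross}, meaning that $P_i$ and
$P_j$ are segments whose relative interiors meet. For crossing entries
$0\notin\conv(P_i\cup P_j)$, because there is no brace.

By Carath\'eodory's theorem we may keep at most three entries and retain
(\ref{balance}). One entry is impossible. So are two, since they cannot cross
and $i\to j$ would give $0\in P_j$. Suppose that three entries cross pairwise.
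The radial projection of $P_1\cup P_2\cup P_3$ is then a closed connected
subset of the circle that lies in no open half-circle. It contains antipodal
points, so $0\in\conv(P_i\cup P_j)$ for some pair, a contradiction.

Thus we may assume $1\to2$, and then $0\in\conv(P_2\cup P_3')$. This excludes
both a crossing of $2$ and $3$ and the arrow $3\to2$. Hence $2\to3$, and
likewise $3\to1$. Write $P_i'=\{p_i\}$, with indices modulo $3$. The triangle
$p_1p_2p_3$ contains $0$, but its sides do not, because
$[p_{i-1},p_i]\subset P_i$. So the triangle is nondegenerate, and
$\hat p_1,\hat p_2,\hat p_3$ are coordinates on the space of placements. As
$p_i$ is an endpoint of $P_i$, every $p\in P_i$ has the form
\begin{equation}\label{ray}
    p=p_i+\lambda(p_{i-1}-p_i),\qquad0\le\lambda\le C.
\end{equation}

Send a trap $x$ to the point
$(\lfloor\hat p_i(z)/\eps\rfloor)_{i=1}^3\in\mathbb Z^3$, where $z=(x,r(x))$.
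Each image has $O(1)$ preimages. Fix an integer $R>L+2C+1$, and let $W$ be the
set of images in one residue class modulo $R\mathbb Z^3$. It suffices to bound
$|W|$. No difference $D$ of two points of $W$ satisfies
\begin{equation}\label{forbidden}
    D_{i-1}\ge D_i>0.
\end{equation}
Otherwise (\ref{ray}) would give $\hat p(z-z')\ge(R-1-2C)\eps>L\eps$ for the
two placements and all $p\in P_i$. But (\ref{type}) and
$0\le\phi_i-r\le L\eps$ at both traps give
$\min_{p\in P_i}\hat p(z-z')\le L\eps$.

Suppose that $w\in W$ has neighbours $w\pm d_i^\pm e_i\in W$, with
$d_i^\pm>0$, in all six axis directions. The differences of these neighbours
avoid (\ref{forbidden}), so $d_{i-1}^+<d_i^-$ and $d_{i-1}^-<d_i^+$ for all
$i$. Adding the six inequalities gives a contradiction. Hence every point of
$W$ is the first or the last one on some axis-parallel line.

Finally, since (\ref{forbidden}) is excluded, the projection of $W$ to a
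coordinate plane has at most one point on each line of slope $1$. So only
$O(1/\eps)$ axis-parallel lines meet $W$, and $|W|=O(1/\eps)$.
\end{proof}

\subsection{Proof of theorem~\ref{rational_theorem}}\label{rational_proof}
We first show that a few corners of a pattern can be prescribed while all its
other convex corners are kept very blunt.

\begin{lemma}\label{pattern_lemma}
Let $v_1,\dots,v_k$ lie on distinct rays from $0$, and let $R>\max|v_i|$ and
$\delta>0$. Let $N_i\subset\{p\mid p\cdot v_i=1\}$ be convex polytopes. There
is a pattern $K\subset B(0,R)$ that is convex at each $v_i$ with normal
polytope $N_i$, and that has a normal family in which every member is a face of
some $N_i$ or has diameter less than $\delta$.
\end{lemma}
\begin{proof}
All pieces of $K$ are chosen in the open ball of radius $R$. Take a convex
polytope $U_i$ that has $[0,v_i]$ in its interior and misses the other points
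$v_l$. Put $K_i=U_i\cap\{h_{N_i}\le1\}$.

For $y\in K_i\cap\partial U_i$ the segment $[0,y]$ misses all the $v_l$,
including $v_i$. So it lies in the interior of an ellipsoid that misses them.
Inscribe in the polar ellipsoid a polytope with a sufficiently dense set of
vertices. Its proper faces lie in shallow caps, so their diameters are less
than $\delta$. Its polar $K_y$ contains the original ellipsoid and still misses
all the $v_l$.

The interiors of finitely many $K_y$ cover $\bigcup_i(K_i\cap\partial U_i)$.
Let $K$ be the union of these and all the $K_i$. A point of
$\partial K\cap K_i$ is interior to $U_i$, so near it the gauge of $K_i$ is the
support function of a face of $N_i$. Moreover, $K_i$ is the only piece that
contains $v_i$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{rational_theorem}]
\emph{The pattern.} Put $k=a+b$ and $\tau=n-a/b$, so that
\begin{equation}\label{exponent}
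    \tau=(n-k+1)+\frac{k(b-1)}{b}.
\end{equation}
Represent $\R^n$ as the space of triples $(y,\omega,\zeta)$ with $y\in\R^k$,
$\sum y_l=0$, $\omega\in\R^{n-k}$ and $\zeta\in\R$. We identify vectors with
linear forms. With indices modulo $k$, let $S_i=\{i,\dots,i+b-1\}$ and
\[
    \beta_i=2y_i-\zeta,\qquad
    N_i=\conv\bigl\{\beta_i,\ \zeta\pm\delta(y_l-y_i),\
    \zeta\pm\delta\omega_\mu\bigm| l\in S_i,\ 1\le\mu\le n-k\bigr\}.
\]
Let $v_i$ have $\zeta=1$, $\omega=0$, $y_l=1$ for $l\in S_i$, and $y_l=-b/a$
otherwise. Every form in $N_i$ equals $1$ at $v_i$.

The origin is interior to $\conv\bigcup N_i$. Indeed, suppose that all these
forms are nonpositive at some vector. Since $\zeta\in N_i$ and
$\sum\beta_i=-k\zeta$, the vector has $\zeta=0$. It follows that $y=0$ and
$\omega=0$.

The set $\Sigma_i=\conv\{\zeta,\beta_l\mid l\ne i\}$ does not contain $0$,
because its generators are linearly independent. Fix $R>\max|v_i|$. Choose
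$\delta<1$ with $2\delta<1/R$ and $3\delta<\mathrm{dist}(0,\Sigma_i)$ for all
$i$, and take $K$ from lemma~\ref{pattern_lemma}.

On the space of placements we use the linear coordinates $A_l=y_l+t$, $\omega$
and $H=\zeta+t$. The generators of $N_i$ give the forms
\begin{equation}\label{forms}
    2A_i-H,\qquad H\pm\delta(A_l-A_i)\quad(l\in S_i),\qquad
    H\pm\delta\omega_\mu.
\end{equation}

\emph{The lists.} Since $\tau>n-1$, lemma~\ref{link_lemma} allows us to
consider only a class whose polytopes $P_j$ intersect pairwise. Assign each
$P_j$ that is a face of some $N_i$ to one such $i$, and call the others small.

If all the $P_j$ were small, they would lie within $2\delta$ of a point of
$P_1$. That point has norm at least $1/R$, which contradicts (\ref{balance}).
So some entry is assigned. For $l\ne i$ the polytope $N_l$ lies within
$2\delta$ of $\Sigma_i$, and a small polytope that meets it lies within
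$3\delta$ of $\Sigma_i$. Hence (\ref{balance}) forces an entry to be assigned
to every $i$.

A face of $N_i$ that does not contain $\beta_i$ lies within $2\delta$ of
$\zeta\in\Sigma_i$. So the same argument, applied to the faces $P_j'$, gives
more: for every $i$ there is an entry $j$ with
$\beta_i\in P_j'\subset P_j\subset N_i$.

\emph{Upper bound.} Round the coordinates $A,\omega,H$ of the placements
$(x,r(x))$ to the grid of step $\eps$. Each cell receives $O(1)$ traps. Call
the traps with given rounded values of $\omega$ and $H$ a slice. There are
$O(\eps^{-(n-k+1)})$ slices. We claim that in each slice the rounded vector
$(A_l)_{l\in S_i}$ takes $O(\eps^{1-b})$ values.

Take the entry $j$ just found for $i$. The map
$\pi(x)=((y_l)_{l\in S_i},\omega,\zeta)$ is surjective because $b<k$, and the
forms of $N_i$ vanish on its kernel. For a trap $x$, let $\tilde x$ be the
orthogonal projection of $x+r(x)v_i$ to $(\ker\pi)^\perp$. Then
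$\pi(\tilde x)=((A_l)_{l\in S_i},\omega,H)$, and (\ref{shift}) gives
\[
    \phi_j(\tilde x+u)=\phi_j(x+u)-r(x)\quad\mbox{for all }u.
\]
In particular, $|\phi_j(\tilde x)|\le L\eps$. Let $w\in(\ker\pi)^\perp$ have
$y_l=-1$ for $l\in S_i$, $\omega=0$ and $\zeta=0$. Then $\beta_i(w)=-2$, and
the other generators of $N_i$ vanish at $w$. So $\partial_w\phi_j\ge0$, and by
(\ref{mean}) its mean over $B(\tilde x,\eps)$ is at least $2\theta$.

The points $\tilde x$ of a slice lie within $O(\eps)$ of a bounded part of a
$b$-dimensional flat parallel to $w$. Hence they lie within $O(\eps)$ of
$O(\eps^{1-b})$ lines parallel to $w$. Lemma~\ref{tube_lemma} proves the claim.

Shearer's inequality \cite{Shearer} states that if each index belongs to at
least $b$ of the sets $S_i$, then a finite set $W\subset\mathbb Z^k$ and its
coordinate projections $W_{S_i}$ satisfy
\begin{equation}\label{shearer}
    |W|^b\le\prod_i|W_{S_i}|.
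\end{equation}
So a slice has $O(\eps^{-k(b-1)/b})$ traps. By (\ref{exponent}) the class has
$O(\eps^{-\tau})$ traps.

\emph{Lower bound.} Let $m$ and $\nu$ be positive integers, and put $M=5m^b$.
The numbers $q_l=1+l\,k!\,m$, $1\le l\le k$, are pairwise coprime. Let $X_l$
consist of the integers in $[0,M^\nu)$ whose base $M$ digits are multiples of
$q_l$ smaller than $m^b$. Put $\gamma=\delta/(4M)$, and let $Z_0$ consist of
the placements
\[
    A_l=\alpha_l+s\quad(\alpha_l\in X_l),\qquad H=-\gamma s,\qquad
    s,\omega_\mu\in\{0,\dots,M^\nu-1\}.
\]
Since $|X_l|\ge(m^b/q_l)^\nu$, (\ref{exponent}) gives
\begin{equation}\label{size}
    |Z_0|\ge c_0^\nu M^{\nu\tau},
\end{equation}
where $c_0\in(0,1)$ depends only on $k$.

Fix $i$ and two points of $Z_0$. Denote differences by $\Delta$ and put
\[
    D=\max\bigl\{|\Delta\alpha_l-\Delta\alpha_i|,\ |\Delta\omega_\mu|\bigm|
    l\in S_i,\ 1\le\mu\le n-k\bigr\}.
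\]
We claim that
\begin{equation}\label{digits}
    |\Delta\alpha_l|\le2MD\quad\mbox{for }l\in S_i.
\end{equation}
If these differences are not all zero, let $e$ be the highest position at which
the digits differ for some $l\in S_i$. The digit differences $d_l$ at this
position are multiples of $q_l$, are less than $m^b$ in absolute value, and are
not all zero. They cannot all be equal, because $\prod_{l\in S_i}q_l>m^b$. So
$d_l\ne d_i$ for some $l\in S_i$, and
\[
    D\ge M^e-\frac{2m^bM^e}{M-1}\ge\frac{M^e}{2}.
\]
As $|\Delta\alpha_l|<M^{e+1}$ for all $l\in S_i$, this proves (\ref{digits}).

By (\ref{forms}),
\[
    \hat h_{N_i}(\Delta z)=\max\{2\Delta\alpha_i+(2+\gamma)\Delta s,\
    \delta D-\gamma\Delta s\}.
\]
If $\Delta s\le0$, the second term is at least $\gamma(D+|\Delta s|)$. If
$0<\Delta s\le3MD$, it is at least $\gamma MD\ge\gamma(D+\Delta s)/4$. If
$\Delta s>3MD$, then by (\ref{digits}) the first term is at least
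$\frac23\Delta s\ge\frac13(D+\Delta s)$. Using (\ref{digits}) once more for the
upper estimate, we obtain
\begin{equation}\label{cone}
    \hat h_{N_i}(\Delta z)\ge\frac\gamma4(D+|\Delta s|),\qquad
    \max_{p\in N_i}|\hat p(\Delta z)|\le4M(D+|\Delta s|).
\end{equation}
The number $D+|\Delta s|$ is an integer, and for distinct points it is nonzero
for some $i$. So $Z=z_0+(12L\eps/\gamma)Z_0$ satisfies (\ref{alternative}) as
required. It lies within $O(\eps M^{\nu+1})$ of $z_0$, so
lemma~\ref{stone_lemma} applies whenever $\eps M^{\nu+1}\le c$ for a suitable
constant $c>0$.

Put $\lambda=\sqrt{\log(1/\eps)}$ and $m=\lceil\exp\lambda\rceil$, and take the
largest such $\nu$. Then $\nu=O(\lambda)$, $\log M=O(\lambda)$ and
$M^\nu\ge c/(\eps M^2)$. By (\ref{size}) we obtain at least
$\eps^{-\tau}\exp(-C\lambda)$ sharp traps.
\end{proof}

\subsection{Proof of theorem~\ref{infinite_theorem}}\label{infinite_proof}
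We keep the notation of the previous proof and put
\[
    \pi_i(z)=\bigl((A_l-A_i)_{l\in S_i\setminus\{i\}},\,\omega,\,H\bigr).
\]
Fix $\Lambda>0$. For a tuple $\chi$ of $\Lambda$-Lipschitz functions
$\chi_1,\dots,\chi_k$ let
\[
    Y_\eps(\chi)=\{z\mid|A_i-\chi_i(\pi_i(z))|\le\eps\mbox{ for all }i\}.
\]
For dyadic $\eps$, let $f(\eps)$ be the largest number of half-open dyadic
cubes of side $\eps$ in $[0,1)^{n+1}$ that meet one such set. The cubes are
taken in the coordinates $A,\omega,H$.

\begin{lemma}\label{saving_lemma}
There is $\tau'<\tau$, depending on $\Lambda$, such that
$f(\eps)=O(\eps^{-\tau'})$.
\end{lemma}
\begin{proof}
The family of graphs is invariant under translations and dilations, so
$f(\eps\eps')\le f(\eps)f(\eps')$. It therefore suffices to find one dyadic
$\eps<1$ with $f(\eps)<\eps^{-\tau}$.

Within a slice, the projection of $Y_\eps(\chi)$ to the coordinates in $S_i$
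meets $O(\eps^{1-b})$ cells. So (\ref{shearer}) gives
$f(\eps)=O(\eps^{-\tau})$. Now let $E$ be a fixed finite union of open boxes,
of volume $|E|$, and impose the condition $\pi_i(z)\in E$ for one $i$. Averaged
over the slices, the $i$th projection then meets at most
$C(|E|+o(1))\eps^{1-b}$ cells. By (\ref{shearer}) and the concavity of the
$b$th root, the number of cubes is at most
\begin{equation}\label{restricted}
    C(|E|+o(1))^{1/b}\eps^{-\tau}.
\end{equation}

Suppose that $f(\eps)\ge\eps^{-\tau}$ for all dyadic $\eps$. For each $\eps$
take an extremal tuple, and put the mass $\eps^\tau$ at one point of $Y_\eps$
in each counted cube. Along a subsequence the tuples converge locally uniformly
to some $\chi$, and the measures converge weakly to a nonzero measure $\sigma$
on $Y_0(\chi)\cap[0,1]^{n+1}$. The rescaled bound on $f$ gives
\begin{equation}\label{growth}
    \sigma(B(z,\rho))\le C\rho^\tau.
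\end{equation}
By (\ref{restricted}), $\sigma(\pi_i^{-1}E)\le C|E|^{1/b}$ for finite unions of
open boxes, and hence for all open sets $E$. So preimages of Lebesgue null sets
are $\sigma$-null. By Rademacher's theorem, every $\chi_i$ is differentiable at
$\pi_i(z)$ for $\sigma$-almost every $z$.

At such a point the $i$th graph has a tangent hyperplane. Among the $A_l$, its
equation involves only those with $l\in S_i$, and their coefficients sum to
$1$. Since $\bigcap_iS_i=\emptyset$, two of these hyperplanes differ. Hence
$Y_0(\chi)\cap B(z,\rho)$ lies within $o(\rho)$ of a flat of dimension $n-1$.
For any fixed $\lambda\in(0,1)$ and small $\rho$, it is thus covered by
$O(\lambda^{1-n})$ balls of radius $\lambda\rho$. Since $\tau>n-1$,
(\ref{growth}) yields $\sigma(B(z,\rho))=o(\rho^\tau)$.

By Egorov's theorem this estimate is uniform, for dyadic $\rho$, on a set
$G\subset Y_0(\chi)\cap[0,1]^{n+1}$ of positive measure. By the bound on $f$,
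this set is covered by $O(\rho^{-\tau})$ balls of radius $\rho$ centered in
$G$. Letting $\rho\to0$ gives $\sigma(G)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of theorem~\ref{infinite_theorem}]
For small $\kappa>0$ put $N_i^\kappa=(1-\kappa)N_i+\kappa\beta_i\subset N_i$.
Let $K_\kappa$ be the pattern given by lemma~\ref{pattern_lemma} for these
polytopes and the same $v_i$, $R$ and $\delta$.

\emph{Upper bound.} Consider a class with pairwise linked entries. As before,
an entry is assigned to every $i$, so the list contains a function $\phi_i$ of
type $N_i^\kappa$. By (\ref{type}), the function $F_i(z)=\phi_i(x)-t$ satisfies
$F_i(z)-F_i(z')\le\hat h_{N_i^\kappa}(z'-z)$. By (\ref{forms}), it is therefore
a Lipschitz function of $A_i$ and $\pi_i(z)$ alone, and for fixed $\pi_i(z)$ it
decreases in $A_i$ at a rate of at least $2\kappa$.

So the zero set of $F_i$ is a graph $A_i=\chi_i(\pi_i(z))$ with Lipschitz
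constant $O(1/\kappa)$. Since $|F_i|\le L\eps$ at the placements of the class,
they lie in a bounded part of $Y_{L\eps/(2\kappa)}(\chi)$.
Lemmas~\ref{saving_lemma} and~\ref{link_lemma} now give
\[
    \tau(K_\kappa)\le\max\{\tau',\,n-1\}<\tau.
\]

\emph{Lower bound.} Fix $m$, and with it $M$ and $\gamma$. Take $\kappa$ so
small that $0\in\conv\bigcup N_i^\kappa$ and
$(1-\kappa)\gamma/4-4M\kappa\ge\gamma/8$. Then (\ref{cone}) holds for
$N_i^\kappa$ with $\gamma/8$ in place of $\gamma/4$. So lemma~\ref{stone_lemma}
applies to $z_0+(24L\eps/\gamma)Z_0$ for some $\nu$ with
$M^\nu=\Theta(1/\eps)$. By (\ref{size}),
\[
    \tau(K_\kappa)\ge\tau-\frac{\log(1/c_0)}{\log M}.
\]
The right-hand side tends to $\tau$ as $m\to\infty$. Finally, the choice $a=1$,
$b=2$ is available in every dimension $n\ge3$.
\end{proof}

\end{document}
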